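\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{pf}{\noindent{\bf Proof}: }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\td}{\operatorname{td}}
\begin{document}
\begin{center}
{\LARGE\bf On the Number of Projections Needed to Find\\[2mm]
the Capacity Achieving Output Distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nakagawa, Watabe and Sabu search for the capacity achieving output distribution of a discrete memoryless channel by removing rows of the channel matrix one at a time. Each projection produces the distribution equidistant from the remaining rows. They proved correctness for rows in general position, if there are at most four rows or if every step has a single negative barycentric coordinate. Working in exact real arithmetic with $\exp$ and $\log$, we give a removal rule that is correct for every $m\times n$ channel and leads to at most $\min(m-1,n-2)$ projections. The rule uses either Arimoto iterations, whose number depends on the channel, or one equidistant point of a lifted channel. The second version needs at most $2m-3$ equidistant points in all, $O(m^3n)$ other operations and, if the rows are dependent, at most $m-1$ linear programs. We then prove that $\min(m-1,n-2)$ is optimal among deterministic algorithms that use equidistant points of the given rows and any finite amount of arithmetic, $\exp$, $\log$ and comparisons. Finally, no bounded number of these four kinds of operations can select the row to remove, already for $4\times4$ channels.
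\end{abstract}

\section{Introduction}
The capacity $C$ of a discrete memoryless channel is the radius of the smallest Kullback-Leibler ball containing the rows of the channel matrix. Its center is the capacity achieving output distribution $Q^*$. The projection algorithm of Nakagawa, Watabe and Sabu \cite{nws} starts at the point equidistant from all $m$ rows, removes a row, projects onto the affine hull of the others, and repeats. The difficulty is to decide which row to remove. For rows in general position, \cite{nws} settles two situations: exactly one barycentric coordinate is negative at each step, or $m\le4$. For other channels it offers a heuristic that can fail, and it poses the case of arbitrary $m$ as an open problem.

In this paper, we solve that problem and determine its cost in the real number model of Section \ref{sec:model}. First, we give a projection algorithm for every channel with $m\ge2$ inputs and $n\ge2$ outputs, allowing dependent rows and zero entries (Theorem \ref{thm:alg}). It makes at most $\min(m-1,n-2)$ projections, and selects each row by Arimoto iterations or by one equidistant point of a lifted channel. Next, we show that $\min(m-1,n-2)$ is the exact worst case number of projections for deterministic algorithms without lifting (Theorem \ref{thm:lower}). Such an algorithm sees the whole matrix and may compute for any finite time, so the lower bound has to come from transcendence. Last, we show that no formula of bounded length can replace the selection step (Theorem \ref{thm:rule}).

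\subsection{Related Works}
Muroga \cite{mur} solves the equidistance equations directly, but may have to try exponentially many sets of rows. The iteration of Arimoto \cite{ari} and Blahut \cite{bla} reaches $Q^*$, in general, only in the limit. Hayashi \cite{hay} gives exact algorithms under conditions on the channel. He also suggests guessing the support from an iterative approximation, and notes that this fails near ties. Theorem 2 in the arXiv text of \cite{hay} states that all rows with negative coordinates can be removed together. Example \ref{ex} shows that this does not hold in general.

Nielsen and Nock \cite{nn} extend Welzl's exact algorithm to Bregman balls; its cost bound is superpolynomial in the dimension. General combinatorial methods on $m$ elements use $O(1.61^m)$ deterministic \cite{sw} or $e^{O(\sqrt m)}$ expected \cite{gar} oracle calls. The noncomputability of optimal inputs shown in \cite{bsp} concerns Turing machines, which cannot compare real numbers exactly.

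Our algorithm combines three known ideas. Some negative coordinate can always be removed, as in the quadratic programming method of Theil and van de Panne \cite{tp}. An approximate solution can certify that a constraint is inactive, as in safe screening \cite{evr,fgs}. The accuracy is chosen so that every round certifies one more constraint, as in Tardos's method \cite{tar} and its recent quadratic extension \cite{clm}. The lower bound uses Ax's theorem \cite{ax} and the counting of exponential derivations familiar from \cite{kir}.

\subsection{Channel matrix and channel capacity}
Let $\Phi$ be an $m\times n$ channel matrix with rows $P^1,\dots,P^m$, where $m,n\ge2$ and no column is zero. Write $[m]=\{1,\dots,m\}$ and $H_i=H(P^i)$ for the entropy. Logarithms are natural, and $\exp$ and $\log$ act on vectors componentwise. We use the following standard facts \cite{ck}. The mutual information $I(\kappa)$ of an input distribution $\kappa$ satisfies
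\begin{align}
\sum_i\kappa_iD(P^i\|Q)=I(\kappa)+D(\kappa\Phi\|Q).\label{eq:id}
\end{align}
We have $C=\max_\kappa I(\kappa)=\min_Q\max_iD(P^i\|Q)$, with a unique minimizer $Q^*$. The Kuhn-Tucker condition says that $\lambda^*$ achieves $C$ if and only if $i\mapsto D(P^i\|\lambda^*\Phi)$ attains its maximum at every $i$ with $\lambda^*_i>0$; then $Q^*=\lambda^*\Phi$. Pinsker's inequality is $D(Q\|Q')\ge\frac12\|Q-Q'\|_1^2$.

Define the {\it slacks} and the set of tight rows by
\[
s_i=C-D(P^i\|Q^*)\ge0,\qquad T^*=\{i\mid s_i=0\}.
\]
We have $|T^*|\ge2$, because $T^*=\{i\}$ would give $Q^*=P^i$ and $C=0$, making all rows tight. Since $-P^i_j\log Q^*_j\le D(P^i\|Q^*)+H_i\le2\log n$,
\begin{align}
Q^*_j\ge\beta:=n^{-2/p}\quad\text{for all }j,\qquad\text{where }p=\min_j\max_iP^i_j.\label{eq:beta}
\end{align}

\subsection{Model of computation}\label{sec:model}
An {\it elementary operation} is $+,-,\times,\div,\exp,\log$ or a sign test, performed exactly on real numbers. Real constants are allowed. In a {\it projection}, the algorithm names a set $A$ of rows of $\Phi$ that has an equidistant point and receives that point $Q^A$, defined below. As in the complexity comparison of \cite{nws}, each such request has unit cost. We count the first equidistant point too.

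Algorithms are deterministic and stop on every input. Thus an algorithm is a finitely branching computation tree, possibly infinite, in which every input follows a finite path. We make no claim about bit complexity.

\section{Equidistant point and projection}
Let $A\subset[m]$ be a set of rows on which no column vanishes. By (\ref{eq:beta}), every $A\supset T^*$ is such a set. Let $L(A)$ be the set of positive distributions in the affine hull of these rows. A point $Q^A\in L(A)$ is their {\it equidistant point} if $D(P^i\|Q^A)$ has the same value $R_A$ for all $i\in A$. We call $A$ {\it consistent} if the linear system
\begin{align}
P^i\cdot\theta+H_i=0,\qquad i\in A,\label{eq:lin}
\end{align}
has a solution $\theta\in\R^n$. The next lemma is in \cite{nws} for positive rows in general position.

\begin{lemma}\label{lem:eq}
$Q^A$ exists if and only if $A$ is consistent. In that case exactly one solution $\theta^A$ of (\ref{eq:lin}) has $e^{\theta^A}$ in the linear span of the rows in $A$, and $Q^A=e^{-R_A}e^{\theta^A}$. If a positive distribution $Q'$ has $D(P^i\|Q')$ constant on $A$, then $Q^A$ minimizes $D(\,\cdot\,\|Q')$ on $L(A)$.
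\end{lemma}
\begin{pf}
The substitution $\theta_j=\log Q^A_j+R_A$ identifies equidistant points with solutions of (\ref{eq:lin}) for which $e^\theta$ lies in the span. These are the stationary points of the strictly convex function $\sum_je^{\theta_j}$ on the solution set. On a sublevel set, every $\theta_j$ is bounded above. It is also bounded below, because the sum of the equations (\ref{eq:lin}) has positive coefficients. So a nonempty solution set contains exactly one stationary point. Finally, $Q\cdot\log(Q^A/Q')$ is constant on the rows in $A$, hence on $L(A)$. There $D(Q\|Q')-D(Q\|Q^A)$ is therefore constant.
\end{pf}

In particular, the iterated projections of \cite{nws} produce the points $Q^A$ for decreasing sets $A$. A {\it barycentric coordinate} of $Q^A$ is a vector $\lambda$ supported in $A$ with $\lambda\Phi=Q^A$. Its components sum to $1$.

\begin{example}\label{ex}{\rm
Take the linearly independent rows $P^1=(3,12,12,23)/50$, $P^2=(4,1,1,6)/12$, $P^3=(1,4,1,6)/12$, $P^4=(1,1,4,6)/12$. By the Kuhn-Tucker condition, the unique optimal input is $(0,1/3,1/3,1/3)$, with $Q^*=(1,1,1,3)/6$, $C=\frac16\log2$ and $s_1\approx0.04015$. The equidistant point of all four rows is $(y/3,y/3,y/3,1-y)$, where $\log\frac y{1-y}=-25s_1$. Its barycentric coordinate is approximately $(-5.79,\,-0.52,\,3.66,\,3.66)$. Thus $P^2$ has a negative coordinate but must be kept.}
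\end{example}

\section{Search for $Q^*$ for an arbitrary channel matrix}
\subsection{Lower bound for the largest slack}
If a set $A\supset T^*$ does not yet give $Q^*$, the way in which it fails shows that one of its slacks is at least a computable positive number.

\begin{lemma}\label{lem:slack}
Let $A\supset T^*$.
\begin{enumerate}
\item[\rm(i)] If $A$ is inconsistent, there is $\nu$ supported in $A$ with $\nu\Phi=0$ and $\sum_i\nu_iH_i=1$. Then $\max_{i\in A}s_i\ge1/\|\nu\|_1$.
\item[\rm(ii)] If $Q^A$ has a barycentric coordinate $\lambda\ge0$, then $Q^A=Q^*$ and $\lambda$ achieves $C=R_A$.
\item[\rm(iii)] Otherwise there is $v$ with $P^i\cdot v\ge0$ for $i\in A$ and $Q^A\cdot v=-1$. Then $\max_{i\in A}s_i\ge1/(\|v\|_\infty^2\|\lambda\|_1)$ for any barycentric coordinate $\lambda$ of $Q^A$.
\end{enumerate}
\end{lemma}
\begin{pf}
(i) The vector $\nu$ exists by linear algebra, and $\nu\Phi=0$ gives $\sum_i\nu_i=0$. From $s_i=C+H_i+P^i\cdot\log Q^*$ we get $\sum_i\nu_is_i=1$.

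For consistent $A$ and $i\in A$, we have $s_i=C-R_A+P^i\cdot\log(Q^*/Q^A)$. Average this with the weights $\lambda$, and subtract the average with the weights $\lambda^*$, which is zero. This gives
\begin{align}
-\sum_i\lambda_is_i=D(Q^A\|Q^*)+D(Q^*\|Q^A)\ge\|Q^A-Q^*\|_1^2,\label{eq:key}
\end{align}
and (ii) follows. In (iii), $v$ exists by Farkas' lemma. Since $Q^*$ is a convex combination of rows in $A$, we have $(Q^*-Q^A)\cdot v\ge1$. So the right side of (\ref{eq:key}) is at least $\|v\|_\infty^{-2}$.
\end{pf}

For linearly independent rows, $\lambda$ is unique, and no linear program is needed to find $v$. We choose $\ell$ with $\lambda_\ell<0$ and solve $P^\ell\cdot v=-1/\lambda_\ell$ and $P^i\cdot v=0$ for $i\in A\setminus\{\ell\}$. If $\lambda_\ell$ is the only negative component, (\ref{eq:key}) gives $s_\ell>0$. This recovers the first situation of \cite{nws}.

\subsection{Selection of the row}
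\begin{lemma}\label{lem:select}
Let $0<\delta\le\min(1,\max_{i\in A}s_i)$, and let $\kappa$ be an input distribution with $C-I(\kappa)\le(\beta\delta)^2/32$. If $\ell$ minimizes $D(P^i\|\kappa\Phi)$ over $i\in A$, then $s_\ell>0$.
\end{lemma}
\begin{pf}
Put $Q=\kappa\Phi$. By (\ref{eq:id}), $D(Q\|Q^*)\le C-I(\kappa)$. Hence $\|Q-Q^*\|_1\le\beta\delta/4$ and $|Q_j-Q^*_j|\le\beta\delta/8$. By (\ref{eq:beta}), $|\log(Q_j/Q^*_j)|\le\delta/7$. So every $D(P^i\|Q)$ is within $\delta/7$ of $C-s_i$, and $s_\ell\ge\delta-2\delta/7>0$.
\end{pf}

One way to obtain $\kappa$ is the iteration $\kappa^{t+1}_i\propto\kappa^t_i\exp D(P^i\|\kappa^t\Phi)$. Started from the uniform distribution $\kappa^0$, it satisfies $C-I(\kappa^t)\le(\log m)/t$ \cite{ari}. Another way is to lift the dimension.

\subsection{Lifting dimension by a noiseless channel}
The heuristic of \cite{nws} appends almost uniform dummy outputs to put the rows in general position. We append noiseless outputs of small weight instead. With $e_i$ the $i$th unit vector of $\R^m$ and $\varepsilon>0$, put
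\begin{align}
\widetilde P^i=(P^i,\varepsilon e_i)/(1+\varepsilon),\qquad i\in[m].\label{eq:lift}
\end{align}
These rows are linearly independent, so they have an equidistant point $\widetilde Q$.

\begin{lemma}\label{lem:lift}
The barycentric coordinate $\kappa$ of $\widetilde Q$ is positive, and $C-I(\kappa)\le\varepsilon\log m$.
\end{lemma}
\begin{pf}
The point $\widetilde Q=(\kappa\Phi,\varepsilon\kappa)/(1+\varepsilon)$ is positive, hence so is $\kappa$. The number
\[
(1+\varepsilon)D(\widetilde P^i\|\widetilde Q)=D(P^i\|\kappa\Phi)-\varepsilon\log\kappa_i
\]
does not depend on $i$, so it equals its average $I(\kappa)+\varepsilon H(\kappa)$. Therefore $C\le\max_iD(P^i\|\kappa\Phi)\le I(\kappa)+\varepsilon\log m$.
\end{pf}

For this $\kappa$, Lemma \ref{lem:select} selects the row of $A$ with the smallest $\kappa_i$. So the ``smallest coordinate'' rule of \cite{nws} becomes correct with this lifting and a suitable $\varepsilon$.

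\subsection{Projection algorithm}
Start with $A=[m]$.
\begin{enumerate}
\item If $A$ is consistent, obtain $Q^A$. If $Q^A$ has a barycentric coordinate $\lambda\ge0$, output $Q^A,R_A,\lambda$ and stop.
\item Let $\delta$ be the minimum of $1$ and the bound in Lemma \ref{lem:slack} (i) or (iii). Put $\varepsilon=(\beta\delta)^2/(32\log m)$.
\item Obtain $\kappa$, in version (a) by $\lceil1/\varepsilon\rceil$ Arimoto iterations, and in version (b) from the equidistant point of (\ref{eq:lift}).
\item Remove from $A$ an index minimizing $D(P^i\|\kappa\Phi)$, and return to 1.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For every channel matrix, both versions output $Q^*$, $C$ and a capacity achieving input. Step 1 needs at most $\min(\operatorname{rank}\Phi-1,\,n-2)$ projections in total. The remaining work is as follows.
\begin{enumerate}
\item[\rm(a)] Finitely many elementary operations, whose number depends on $\Phi$.
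\item[\rm(b)] At most $m-2$ equidistant points of lifted channels, $O(m^3n)$ elementary operations and, only if the rows are linearly dependent, at most $m-1$ linear feasibility problems of size at most $m\times n$.
\end{enumerate}
\end{theorem}
\begin{pf}
By Lemmas \ref{lem:slack}--\ref{lem:lift} and Arimoto's bound, every removed row has positive slack. So $A\supset T^*$ throughout, there are at most $m-2$ removals, and the output is correct by Lemma \ref{lem:slack} (ii).

Once $A$ is consistent it stays consistent. By Lemma \ref{lem:eq}, $Q^A$ then changes only when the rank of the rows in $A$ drops. At rank $n$, the system (\ref{eq:lin}) has a unique solution and $Q^A$ is found by elementary operations. At rank $1$, $Q^A$ is a row. Hence at most one projection is needed for each of the ranks $2,\dots,\min(\operatorname{rank}\Phi,n-1)$.

In version (b), the rest of a round is Gaussian elimination and evaluation of formulas, in $O(m^2n)$ operations. For dependent rows, one feasibility problem supplies $\lambda\ge0$ or $v$.
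\end{pf}

By \cite[Theorem 1]{ltf}, which improves a 2026 result of OpenAI, a real linear program can be solved, with an optimality or Farkas certificate, in a number of arithmetic operations and comparisons polynomial in its dimensions. With this result, version (b) uses polynomially many elementary operations for dependent rows as well. Nothing else in this paper depends on it.

\section{Lower bound for the number of projections}\label{sec:lower}
We consider channels with rows that are tight but unused. An arbitrarily small perturbation can make such a row either used or slack. We will show that an algorithm cannot notice the perturbation until it has requested a point $Q^F$ that equals the unperturbed $Q^*$. An adversary can then spoil that request at the price of one such row.

\subsection{Channels with prescribed support and tight rows}
For $n\in\{m,m+1\}$, let $\Omega_n$ be the set of positive $m\times n$ channel matrices of rank $m$. It is open in an affine space of dimension $d=m(n-1)$. Every nonempty $F\subset[m]$ is consistent. Write $e^{\theta^F}=\mu^F\Phi$. Then $\mu^F$ is the unique vector $\mu$ supported in $F$ with $\mu\Phi>0$ and
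\begin{align}
G_i(\mu,\Phi):=\sum_jP^i_j\log\frac{P^i_j}{(\mu\Phi)_j}=0,\qquad i\in F.\label{eq:G}
\end{align}
The Jacobian in $\mu$ is $-J_F$, where $J_F=\big(\sum_jP^i_jP^{i'}_j/(\mu\Phi)_j\big)_{i,i'\in F}$ is positive definite. So $\mu^F$ and $\theta^F$ are real analytic on $\Omega_n$. Note that $\theta^{\{i\}}=\log P^i$. For all $i\in[m]$, put
\[
\sigma^F_i=-G_i(\mu^F,\Phi)=P^i\cdot\theta^F+H_i=R_F-D(P^i\|Q^F).
\]

Let $B\subset T\subset[m]$ with $|B|\ge2$, and put $k=|T\setminus B|$. Let $V_n(B,T)$ consist of those $\Phi\in\Omega_n$ whose unique optimal input has support $B$ and for which $T^*=T$. By the Kuhn-Tucker condition, this set is defined by
\begin{align}
\mu^B_i>0\ (i\in B),\qquad\sigma^B_i=0\ (i\in T\setminus B),\qquad\sigma^B_i>0\ (i\notin T).\label{eq:V}
\end{align}
The function $\sigma^B_i$ depends only on $P^i$ and the rows in $B$. Where it vanishes, its differential in $P^i$ is nonzero, because $D(P^i\|Q^B)=R_B>0$. So the $k$ equations have independent differentials, and $V_n(B,T)$ is an analytic submanifold of codimension $k$.

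Call a nonempty set $F$ {\it optimal} for $(B,T)$ if $B\subset F\subset T$, and {\it nonoptimal} otherwise. On $V_n(B,T)$ we have $Q^B=Q^*$, and $Q^F\ne Q^*$ for nonoptimal $F$. Indeed, $Q^F=Q^*$ implies $B\subset F$ by linear independence, and then $F\subset T$. All singletons are nonoptimal.

\begin{lemma}\label{lem:V}
{\rm(i)} $V_n(B,T)$ is nonempty, and it is connected if $n=m+1$.\\
{\rm(ii)} For $\ell\in T\setminus B$, it lies in the closure of $V_n(B,T\setminus\{\ell\})$ and in the closure of $V_n(B\cup\{\ell\},T)$.
\end{lemma}
\begin{pf}
(i) Fix $b\in B$ and consider the following data:
\begin{itemize}
\item a positive distribution $Q$;
\item linearly independent vectors $v^i$, $i\ne b$, each with component sum zero, and $v^b=-\sum_{i\in B\setminus\{b\}}c_iv^i$ with all $c_i>0$;
\item radii $\rho_i>0$ that are equal on $T$ and strictly smaller outside $T$.
\end{itemize}
The function $t\mapsto D(Q+tv^i\|Q)$ increases strictly from $0$ for $t\ge0$. For small radii, there are therefore unique $t_i>0$, continuous in the data, such that $P^i=Q+t_iv^i$ is positive and $D(P^i\|Q)=\rho_i$. These rows are linearly independent, and $Q$ is a convex combination of the rows in $B$ with positive weights. Hence they form a point of $V_n(B,T)$.

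Conversely, every point of $V_n(B,T)$ arises from such data, with $Q=Q^*$ and $v^i=P^i-Q^*$. It remains in the set when all its radii are scaled down. For $n=m+1$ the space of data is path connected, since so is the space of $m-1$ independent vectors in $\R^m$. Scaling the radii down uniformly along a compact path of data joins any two points.

(ii) A small move of $P^\ell$ gives $\sigma^B_\ell$ either sign. The positive sign proves the first claim. For the negative sign, put $B'=B\cup\{\ell\}$. The number $P^i\cdot(\theta^B-\theta^{B'})$ is $0$ for $i\in B$ and $\sigma^B_\ell$ for $i=\ell$. Therefore
\[
\mu^{B'}_\ell\sigma^B_\ell=(e^{\theta^{B'}}-e^{\theta^B})\cdot(\theta^B-\theta^{B'})<0,
\]
and $\mu^{B'}_\ell>0$. Before the move, $\mu^{B'}=\mu^B$. So the other strict inequalities in (\ref{eq:V}) for $(B',T)$ hold by continuity, and small moves of the rows in $T\setminus B'$ restore the equations.
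\end{pf}

From now on $n=m+1$, $\Omega=\Omega_{m+1}$ and $V=V(B,T)=V_{m+1}(B,T)$.

\begin{lemma}\label{lem:free}
None of the following holds throughout a nonempty open subset of $V$.
\begin{enumerate}
\item[\rm(i)] $a\cdot\theta^B+\sum_{F\ \rm nonoptimal}a^F\cdot\theta^F$ is constant, for fixed integer vectors $a\ne0$ and $a^F$.
\item[\rm(ii)] A fixed vector $a\ne0$ lies in the row space of $\Phi$.
\item[\rm(iii)] Two fixed distinct columns are proportional on the rows in $B$.
\end{enumerate}
\end{lemma}
\begin{pf}
Each statement is given by analytic identities, so by Lemma \ref{lem:V} it would hold on all of $V$. We test it on channels with one very small column.

Fix $\Phi'\in V_m(B,T)$ and a position $j$. Fix $w\in\R^m$ so close to $\mathbf1=(1,\dots,1)$ that $\mu^F(\Phi')\cdot w>0$ for all $F$. For $\Psi\in\Omega_m$ near $\Phi'$ and small $\tau>0$, multiply row $i$ of $\Psi$ by $1-\tau w_i$ and insert the column $\tau w$ at position $j$. The new column contributes $\tau w_i\log(w_i/(\mu\cdot w))$ to $G_i$. So $G_i$ is analytic at $\tau=0$, where it equals $G_i(\mu,\Psi)$. By the implicit function theorem, $\mu^F$ and $\sigma^F_i$ extend analytically to $\tau=0$, with the values that they have for $\Psi$.

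The equations in (\ref{eq:V}) have independent differentials in $\Psi$, so they have solutions $\Psi(\tau)\to\Phi'$. We obtain channels $\Phi_\tau\in V$ whose $j$th column is $\tau w$, whose other columns tend to $\Phi'$, and for which $\mu^F(\Phi_\tau)\to\mu^F(\Phi')$.

(i) Let $\lambda^F$ be $\mu^F(\Phi')$ normalized to sum $1$. Subtract the identities for $w$ and for $\mathbf1$ at the same $\tau$, and let $\tau\to0$. This gives
\[
(\lambda^B\cdot w)^{a_j}\prod_{F\ \rm nonoptimal}(\lambda^F\cdot w)^{a^F_j}=1
\]
for all $w$ near $\mathbf1$. No $\lambda^F$ in the product is proportional to $\lambda^B$, because $Q^F\ne Q^B$ at $\Phi'$. Unique factorization of polynomials gives $a_j=0$. As $j$ is arbitrary, $a=0$.

(ii) Write $a=c_\tau\Phi_\tau$. Since $\Phi'$ is invertible, $c_\tau$ is bounded. Hence $a_j=\tau c_\tau\cdot w\to0$, and again $a=0$.

(iii) Let $j$ be one of the two positions. Since $|B|\ge2$, we can choose $w$ not proportional on $B$ to the limit of the other column.
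\end{pf}

\subsection{Functions computed without an optimal projection}
Write $\td$ for transcendence degree over $\R$. We use the following case of \cite[Theorem 3]{ax}.

\medskip
\noindent{\bf Theorem:} (Ax) Let $y_1,\dots,y_N$ be real analytic germs at a point of a manifold, linearly independent over $\Q$ modulo constants. Then
\[
\td\R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+\varrho,
\]
where $\varrho$ is the generic rank of their Jacobian matrix.

\begin{lemma}\label{lem:main}
Let $\Phi_0\in V$, and let $g_1,\dots,g_N$ be analytic germs on $\Omega$ at $\Phi_0$. Suppose that each is a constant, an entry of $\Phi$, a component of $Q^F$ with $F$ nonoptimal, or the result of applying to earlier germs an arithmetic operation, $\exp$ or $\log$ that is defined at $\Phi_0$.
\begin{enumerate}
\item[\rm(i)] If $g_N$ vanishes on $V$ near $\Phi_0$, it vanishes on $\Omega$ near $\Phi_0$.
\item[\rm(ii)] The germs of $g_N$ and $C$ on $V$ at $\Phi_0$ are different.
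\end{enumerate}
\end{lemma}
\begin{pf}
A bar denotes restriction to $V$. Let $\mathcal M$ be the fraction field of the analytic germs on $V$ at $\Phi_0$. Let $X_0$ be the $\Q$-span of $\R$ and of all $\bar\theta^F_j$ with $F$ nonoptimal. It contains every $\log\bar P^i_j$. If step $t$ computes $e^z$ from $z$, or $z$ from $e^z$, put $X_t=X_{t-1}+\Q\bar z$. Otherwise put $X_t=X_{t-1}$.

Let $N_t=\dim_\Q(X_t/\R)$. Let $K_t$ be the algebraic closure within $\mathcal M$ of the field generated by all $y$ and $e^y$ with $y\in X_t$. It has finite transcendence degree and contains $\bar g_1,\dots,\bar g_t$.

\smallskip
\noindent(I) {\it Derivations.} Let $E_t$ be the $K_t$-vector space of derivations $\partial:K_t\to K_t$ that vanish on $\R$ and satisfy $\partial e^y=e^y\partial y$ for $y\in X_t$. The last requirement amounts to $N_t$ linear conditions, so $\dim E_t\ge\td K_t-N_t$.

Let $\mathcal R_t$ be the smallest ring of germs on $\Omega$ that contains the constants, the entries of $\Phi$, the components of $\theta^F$ and $\mu^F$ for nonoptimal $F$, the germs $g_1,\dots,g_t$, and the inverse of each of its elements that is nonzero at $\Phi_0$. Its restriction lies in $K_t$, and $K_t$ is algebraic over the field generated by this restriction. Choose $d$ entries $x_1,\dots,x_d$ of $\Phi$ as coordinates on $\Omega$. Implicit differentiation of (\ref{eq:G}) and the chain rule show that $\mathcal R_t$ is closed under the partial derivatives $f\mapsto f_{x_a}$. We claim that
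\begin{align}
\partial\bar f=\sum_{a=1}^d\overline{f_{x_a}}\;\partial\bar x_a\qquad(f\in\mathcal R_t,\ \partial\in E_t).\label{eq:chain}
\end{align}
Let $\Lambda f$ be the left side minus the right side. Then $\Lambda$ is a derivation that kills the constants and the entries of $\Phi$. It satisfies $\Lambda e^z=e^{\bar z}\Lambda z$ whenever $z,e^z\in\mathcal R_t$ and $\bar z\in X_t$. So it kills $\log P^i_j$ and $H_i$. Applying $\Lambda$ to $e^{\theta^F}=\mu^F\Phi$ and to $P^i\cdot\theta^F+H_i=0$, $i\in F$, gives $\bar J_F\Lambda\mu^F=0$. Hence it kills $\mu^F$ and $\theta^F$, and then $g_1,\dots,g_t$ in turn. This proves (\ref{eq:chain}).

Thus $\partial\mapsto(\partial\bar x_1,\dots,\partial\bar x_d)$ is injective on $E_t$, and
\begin{align}
\td K_t-N_t\le\dim E_t\le d.\label{eq:count}
\end{align}

\noindent(II) {\it Independence.} Write $\theta=\bar\theta^B$ and $\mu=(\bar\mu^B_i)_{i\in B}$. We prove by induction on $t$ that $\theta_1,\dots,\theta_n$ are linearly independent over $\Q$ modulo $X_t$. For $t=0$ this is Lemma \ref{lem:free} (i). Assume it for $t$. Apply Ax's theorem to $\theta$ together with a basis of $X_t$ modulo $\R$. The Jacobian has rank $\dim V=d-k$, because the $\log P^i_j$ embed $V$. Therefore
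\[
\td K_t(\theta,e^\theta)\ge N_t+n+d-k.
\]
On $V$, the equations (\ref{eq:lin}) hold for all $i\in T$. They express $\theta$ as an affine function, over $K_0$, of a list $\xi$ of $n-|T|$ of its components. Also $e^\theta=\sum_{i\in B}\mu_i\bar P^i$. So $K_t(\theta,e^\theta)\subset K_t(\xi,\mu)$, and $(\xi,\mu)$ has only $n-k$ components. Comparison with (\ref{eq:count}) yields
\begin{align}
\dim E_t=d,\qquad(\xi,\mu)\text{ is algebraically independent over }K_t.\label{eq:indep}
\end{align}

Let $a\ne0$ be an integer vector. By Lemma \ref{lem:free} (ii), $a$ is not in the span of the rows $\bar P^i$ over $\mathcal M$, so $a\cdot\theta$ is a nonconstant affine function of $\xi$. By Lemma \ref{lem:free} (iii) and unique factorization,
\[
e^{a\cdot\theta}=\prod_j\Big(\sum_{i\in B}\mu_i\bar P^i_j\Big)^{a_j}
\]
is a nonconstant rational function of $\mu$. Thus neither $a\cdot\theta$ nor $e^{a\cdot\theta}$ lies in $K_t$.

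If the assertion failed for $t+1$, some such $a$ would satisfy $a\cdot\theta=c\bar z+y$ with $c\in\Q$ and $y\in X_t$, where either $\bar z\in K_t$ or $e^{\bar z}\in K_t$. The first case gives $a\cdot\theta\in K_t$ and the second gives $e^{a\cdot\theta}\in K_t$. Both are impossible. This completes the induction, and (\ref{eq:indep}) holds for all $t$.

\smallskip
\noindent(III) {\it The two claims.} Since $\dim E_N=d$, the vector $(\partial\bar x_1,\dots,\partial\bar x_d)$ can be any unit vector. By (\ref{eq:chain}), if $f\in\mathcal R_N$ vanishes on $V$, so do all its first partial derivatives. Repeating this, the Taylor series of $f$ at $\Phi_0$ is zero, which proves (i). For (ii), append the germ $g_{N+1}=e^{g_N}$. Its restriction lies in $K_{N+1}$, whereas $e^{\bar C}=\sum_{i\in B}\mu_i$ does not, by (\ref{eq:indep}).
\end{pf}

\subsection{Exact number of projections}
A set is {\it locally closed} if it is the intersection of an open set and a closed set. The inputs in $\Omega$ that follow a given finite path of a computation tree form such a set.

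\begin{lemma}\label{lem:baire}
Given countably many locally closed subsets of $\Omega$, there is a dense set of points $\Phi_0\in V$ such that each subset containing $\Phi_0$ contains a neighborhood of $\Phi_0$ in $V$.
\end{lemma}
\begin{pf}
A locally closed subset of $V$ has nowhere dense boundary in $V$. By Baire's theorem, a dense set of points avoids all these boundaries.
\end{pf}

\begin{theorem}\label{thm:lower}
Let $m,n\ge2$. Every deterministic algorithm that computes $C$ or $Q^*$ for all positive $m\times n$ channel matrices, by elementary operations and projections, makes at least $\min(m-1,n-2)$ projections on some input. Hence version {\rm(a)} makes the smallest possible number of projections in the worst case.
\end{theorem}
\begin{pf}
Since $C=\max_iD(P^i\|Q^*)$, we may assume that the output is $C$. First let $n=m+1$. We claim the following. If an open set $O\subset\Omega$ meets $V(B,T)$, then there are an optimal set $F$ and an open set $O'\subset O$ meeting $V(B,T)$ such that $Q^F$ is requested on every input in $O'$.

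Choose $\Phi_0\in O\cap V(B,T)$ by Lemma \ref{lem:baire}, applied to all finite paths. All nearby points of $V(B,T)$ follow the same path as $\Phi_0$. By Lemma \ref{lem:main} (ii), this path requests $Q^F$ for some optimal $F$. Consider the first such request. An earlier test with result zero has that result on a neighborhood of $\Phi_0$ in $\Omega$, by Lemma \ref{lem:main} (i). By continuity, the other tests keep their results and all operations remain defined. This proves the claim.

Start with $B=\{1,2\}$, $T=[m]$, $O=\Omega$, and apply the claim. If $T\ne B$, choose $\ell\in T\setminus B$. Remove $\ell$ from $T$ if $\ell\in F$, and add $\ell$ to $B$ otherwise. The family of optimal sets shrinks and no longer contains $F$. By Lemma \ref{lem:V} (ii), $O'$ meets the new $V(B,T)$, so we can repeat with $O'$ in place of $O$. The claim is applied $m-1$ times, the last time with $B=T$. It gives $m-1$ distinct sets, all requested on every input in the last open set.

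For general $m,n$, put $m'=\min(m,n-1)$; we may assume $m'\ge2$. Enlarge an $m'\times(m'+1)$ channel to size $m\times n$ by repeating a row or by splitting a column into equal parts. The capacity is unchanged. Each equidistant point of the enlarged channel comes from one of the original channel by the same splitting. So an algorithm for size $m\times n$ gives one for size $m'\times(m'+1)$ with no more projections, and it needs $m'-1$.
\end{pf}

\section{Nonexistence of a removal rule of bounded length}
In Step 3, our algorithm either iterates for a time that is not bounded in terms of $m,n$, or uses an additional equidistant point. We now show that a formula of bounded length cannot do this job. We need a version with parameters of the classical scale of exp-log functions; compare \cite{har,dg}.

\begin{lemma}\label{lem:hardy}
Let $\mathcal K$ be a field of analytic germs at $\Phi_0$, closed under $\exp$ and under $\log$ of positive elements. Then $\mathcal K$ and a new variable $x$ lie in a field of germs of continuous functions of $(\Phi,x)$ at $(\Phi_0,+\infty)$ that has the same two closure properties.
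\end{lemma}
\begin{pf}
Let $\Gamma$ be a multiplicative group of positive continuous germs, closed under rational powers, whose elements other than $1$ tend to $0$ or $\infty$. Let $\mathcal H(\Gamma)$ consist of the germs $\gamma_0f(\Phi,\gamma_1,\dots,\gamma_r)$, where $\gamma_0,\dots,\gamma_r\in\Gamma$, the germs $\gamma_1,\dots,\gamma_r$ tend to $0$, and
\[
f(\Phi,y)=\sum_{\alpha\in\mathbb N^r}c_\alpha(\Phi)y^\alpha
\]
is analytic at $(\Phi_0,0)$ with all $c_\alpha\in\mathcal K$. This is a ring, since the quotient of two distinct elements of $\Gamma$, in a suitable order, tends to $0$.

The exponents $\alpha$ that give the same germ $\gamma^\alpha=\prod_{i\ge1}\gamma_i^{\alpha_i}$ form an antichain in $\mathbb N^r$, which is finite by Dickson's lemma. Collect their coefficients at one such exponent of largest total degree. This preserves convergence on a small polydisc. If the resulting series is nonzero, its support has finitely many minimal elements $\alpha$. Partitioning its terms gives a finite sum $\sum_\alpha y^\alpha f_\alpha$ over these elements, with $f_\alpha(\Phi,0)=c_\alpha$. Factor out the largest of the distinct germs $\gamma^\alpha$, and use the quotients of the others by it as further small arguments.

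In this way every nonzero element is written with $f(\Phi,0)$ a nonzero element of $\mathcal K$. As $\mathcal K$ is a field, $f(\Phi_0,0)\ne0$. Then $1/f$ and $\log|f|$ are series of the same kind. So $\mathcal H(\Gamma)$ is a field, and each element either tends to $\pm\infty$ or can be written with $\gamma_0=1$.

Call $\Gamma$ {\it good} if $\log\Gamma\subset\mathcal H(\Gamma)$. Then $\mathcal H(\Gamma)$ is closed under $\log$. The rational powers of $x,\log x,\log\log x,\dots$ generate a good group. By Zorn's lemma, take a maximal good group $\Gamma$ containing it, and let $h\in\mathcal H(\Gamma)$. If $h-\log\gamma$ tended to $\pm\infty$ for every $\gamma\in\Gamma$, then $\Gamma e^{\Q h}$ would be a larger good group. Hence $h=\log\gamma+f(\Phi,\gamma_1,\dots,\gamma_r)$ for some $\gamma$ and $f$. Since $e^f$ is a series of the same kind, $e^h=\gamma e^f\in\mathcal H(\Gamma)$.
\end{pf}

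For an invertible channel matrix, the equidistant point of all the rows and its barycentric coordinate are given by elementary formulas. They are therefore available to the rule in the next theorem.

\begin{theorem}\label{thm:rule}
There is no finite tree of elementary operations that, for every positive invertible $4\times4$ channel matrix whose equidistant point differs from $Q^*$, names a row to which the capacity achieving input gives probability zero.
\end{theorem}
\begin{pf}
Suppose that such a rule exists. We use Section \ref{sec:lower} for $3\times4$ channels $\Phi$, with $B=\{1,2\}$ and $T=\{1,2,3\}$. The function $\sigma=\sigma^B_3$ vanishes on $V$ and takes both signs near every point of $V$.

There are countably many expressions built from the entries of $\Phi$, rational numbers and the constants of the rule by arithmetic, $\exp$ and $\log$. Apply Lemma \ref{lem:baire} to their zero sets to choose $\Phi_0\in V$. By Lemma \ref{lem:main} (i), an expression that vanishes at $\Phi_0$ vanishes near $\Phi_0$ in $\Omega$. So the germs of the expressions defined at $\Phi_0$ form a field $\mathcal K$ as in Lemma \ref{lem:hardy}.

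Put
\[
u=P^3-P^1-\frac{D(P^3\|P^1)}{D(P^2\|P^1)}(P^2-P^1).
\]
From $P^i\cdot(\theta^B-\log P^1)=\sigma^B_i+D(P^i\|P^1)$ we get $u\cdot(\theta^B-\log P^1)=\sigma$. The components of $\theta^B-\log P^1$ are not all equal, since $Q^B\ne P^1$. So there is a rational vector $z$ with component sum zero such that, at $\Phi_0$, $z$ is outside the row space and $z\cdot(\theta^B-\log P^1)>\frac12\sum_ju_j^2/P^1_j$.

Let $W(\Phi,\eta)$ be the channel with the four rows
\[
P^1,\qquad P^2,\qquad P^\pm=P^1\pm\eta u+\eta^2z.
\]
It is positive and invertible for $\Phi$ near $\Phi_0$ and small $\eta>0$. For $\varphi_\theta(P)=P\cdot\theta+H(P)$, Taylor's formula gives
\begin{align}
\varphi_\theta(P^\pm)-\varphi_\theta(P^1)={}&\pm\eta\,u\cdot(\theta-\log P^1)\nonumber\\
&+\eta^2\Big(z\cdot(\theta-\log P^1)-\frac12\sum_j\frac{u_j^2}{P^1_j}\Big)+O(\eta^3).\label{eq:taylor}
\end{align}
At $\Phi_0$ we have $\sigma=0$, so $\varphi_{\theta^B}(P^\pm)>0$ for small $\eta$. By the Kuhn-Tucker condition, the optimal input of $W(\Phi_0,\eta)$ uses exactly $P^1$ and $P^2$, and both $P^\pm$ have positive slack. The rule must therefore name $P^+$ or $P^-$.

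With $\eta=1/x$, the entries of $W$ lie in the field of Lemma \ref{lem:hardy}, and so does each value that the rule computes. A nonzero element of this field is an invertible continuous germ, so it has constant sign near $(\Phi_0,+\infty)$. Since the tree is finite, the rule names one and the same row for all $(\Phi,\eta)\in U\times(0,\eta_0)$, where $U$ is a neighborhood of $\Phi_0$ and $\eta_0>0$. Suppose that this row is $P^+$; for $P^-$, reverse the sign of $\sigma$ below.

Fix $\Phi\in U$ near $\Phi_0$ with $\sigma<0$. Let $Q_\eta$ and $C_\eta$ be the optimal output and the capacity of $W(\Phi,\eta)$. As $\eta\to0$, every limit point of $Q_\eta$ minimizes $\max_{i=1,2}D(P^i\|\cdot)$. Hence $\theta_\eta=\log Q_\eta+C_\eta\mathbf1$ tends to $\theta^B$. The slack of a row $P$ is $\varphi_{\theta_\eta}(P)$, and for small $\eta$, (\ref{eq:taylor}) gives
\[
\varphi_{\theta_\eta}(P^-)>\varphi_{\theta_\eta}(P^1)>\varphi_{\theta_\eta}(P^+)\ge0.
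\]
So the equidistant point is not $Q_\eta$. Since $C_\eta>0$, the optimal input uses both remaining rows $P^2$ and $P^+$. The rule names $P^+$, a contradiction.
\end{pf}

This agrees with the solution for $m=4$ in \cite{nws}, which examines trial projections onto several faces before deciding.

\section{Comparison of computational complexity}
The table compares the numbers of equidistant points, the cost measure used in \cite{nws}.
\begin{center}
\small
\begin{tabular}{l|l|l}
\hline
method&correct for&equidistant points\\
\hline
exhaustive search \cite{mur}&all channels&exponentially many\\
projection algorithm \cite{nws}&general position, two situations&$O(m)$\\
heuristic \cite{nws}&no guarantee&$\le m-1$, lifted\\
Theorem \ref{thm:alg} (b)&all channels&$\le2m-3$, some lifted\\
Theorem \ref{thm:alg} (a)&all channels&$\le\min(m-1,n-2)$\\
\hline
\end{tabular}
\end{center}
The value of $\varepsilon$ can be very small, so these counts do not imply a numerical speedup over iterative methods.

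\section{Conclusion}
The projection algorithm extends to every channel. Without lifting, the exact deterministic worst case number of projections is $\min(m-1,n-2)$. Theorems \ref{thm:lower} and \ref{thm:rule} also mark a limit of the analogy with the smallest enclosing circle. Euclidean equidistant points are rational functions of the data, so neither theorem has a Euclidean counterpart.

\section{Future works}
\begin{itemize}
\item[(1)] Determine the least number of equidistant points when lifted channels are allowed. Theorem \ref{thm:lower} does not cover them.
\item[(2)] Determine the least number of projections without lifting when the other work must be polynomial in $m$ and $n$.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{ari} S. Arimoto, An algorithm for computing the capacity of arbitrary discrete memoryless channels, IEEE Trans. Inf. Theory 18 (1972).
\bibitem{ax} J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971).
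\bibitem{bla} R. E. Blahut, Computation of channel capacity and rate-distortion functions, IEEE Trans. Inf. Theory 18 (1972).
\bibitem{bsp} H. Boche, R. F. Schaefer, H. V. Poor, Algorithmic computability and approximability of capacity-achieving input distributions, arXiv:2202.12617.
\bibitem{ck} I. Csisz\'ar, J. K\"orner, Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd ed., Cambridge, 2011.
\bibitem{clm} B. Cui, H. Li, X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465.
\bibitem{dg} B. Dahn, P. G\"oring, Notes on exponential-logarithmic terms, Fund. Math. 127 (1987).
\bibitem{evr} L. El Ghaoui, V. Viallon, T. Rabbani, Safe feature elimination in sparse supervised learning, Pacific J. Optim. 8 (2012).
\bibitem{fgs} O. Fercoq, A. Gramfort, J. Salmon, Mind the duality gap: safer rules for the Lasso, ICML 2015.
\bibitem{gar} B. G\"artner, A subexponential algorithm for abstract optimization problems, SIAM J. Comput. 24 (1995).
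\bibitem{har} G. H. Hardy, Orders of Infinity, Cambridge, 1910.
\bibitem{hay} M. Hayashi, Analytical algorithm for capacities of classical and classical-quantum channels, arXiv:2201.02450.
\bibitem{kir} J. Kirby, Exponential algebraicity in exponential fields, Bull. London Math. Soc. 42 (2010).
\bibitem{ltf} Y. Li, J. Tang, C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.
\bibitem{mur} S. Muroga, On the capacity of a discrete channel I, J. Phys. Soc. Japan 8 (1953).
\bibitem{nws} K. Nakagawa, K. Watabe, T. Sabu, On the search algorithm for the output distribution that achieves the channel capacity, IEEE Trans. Inf. Theory 63 (2017); arXiv:1601.01394.
\bibitem{nn} F. Nielsen, R. Nock, On the smallest enclosing information disk, Inform. Process. Lett. 105 (2008).
\bibitem{sw} T. Szab\'o, E. Welzl, Unique sink orientations of cubes, FOCS 2001.
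\bibitem{tar} \'E. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986).
\bibitem{tp} H. Theil, C. van de Panne, Quadratic programming as an extension of classical quadratic maximization, Management Sci. 7 (1960).
\end{thebibliography}
\end{document}
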